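# A Square-Root Law for Separable Game Transformations That Approximately Preserve Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Tewolde and Conitzer (2024) proved that a separable game transformation which preserves the Nash equilibria, or the best responses, of every $N$-player game is a positive affine transformation (PAT). We determine how far this theorem extends to approximate preservation. Let payoffs lie in $[0,1]$, and call a separable transformation *$\varepsilon$-preserving* if every best response in a transformed game is an $\varepsilon$-best response in the original game. We show the following.

- **(A)** For $\varepsilon$ below an absolute constant, these transformations are the ones whose maps are nearly affine, with a slope that is concentrated under every mixed strategy profile. This characterization loses only an absolute constant factor in $\varepsilon$.
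- **(B)** For $\varepsilon$ bounded away from $1$ and $N\to\infty$, the largest possible ratio between two slopes of one player is $\exp\big((\pi+o(1))\,\Phi^{-1}(\tfrac{1+\varepsilon}{2})\sqrt N\big)$, where $\Phi$ is the standard normal distribution function.
- **(C)** For $\varepsilon$ below an absolute constant and $N\to\infty$, the largest possible distance from the PATs is $(\tfrac12+o(1))\tanh\big(\varepsilon\sqrt{\pi^3N/8}\big)$.

Thus the PAT theorem is stable exactly when $\varepsilon\sqrt N\to0$. The bounds do not depend on the numbers of strategies and allow discontinuous maps.

The same bounds hold if we only require equilibria of the transformed game to be $\varepsilon$-equilibria of the original, provided every profile is an equilibrium of some transformed game. For transformations into $[0,1]$ that turn equilibria into $\varepsilon$-equilibria, we obtain the tight order $\min\{1,\varepsilon\sqrt N\}$ without this proviso.

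## 1 Introduction

### 1.1 Motivation

A common way to solve a game is to change its payoffs until it belongs to a tractable class, solve the new game, and use the solution in the old one. The standard changes are PATs. They multiply all payoffs of a player by one positive number and add terms that depend only on the opponents' strategies. Solvers for zero-sum and low-rank games have been extended in this way (Moulin and Vial 1978; Heyman and Gupta 2023).

Tewolde and Conitzer (2024) asked whether other changes could serve the same purpose. They considered *separable* transformations, which apply an arbitrary function to each payoff entry, and proved that only PATs preserve equilibria or best responses in all games.

Their theorem concerns exact preservation, whereas a solver usually only needs an $\varepsilon$-equilibrium. Any small perturbation of a PAT meets this weaker requirement. The question is whether anything else does.

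Their proof suggests where to look. It shows that the scaling factor stays the same when one opponent changes strategy, and then repeats this step for all opponents. With an error of $\varepsilon$ per step, this route gives a total error of order $\varepsilon N$. We show that the true order is $\varepsilon\sqrt N$, and we find the exact leading constant. In particular, no stability theorem for PATs can be independent of the number of players.

### 1.2 Overview

Sections 2 and 3 give the definitions, and Section 4 discusses our assumptions. Section 5 characterizes the approximately preserving transformations. Section 6 determines how far they can be from a PAT, and Section 7 discusses further related work.

For a first example, let $|k|$ count the opponents who do not play their first strategy in the opponent profile $k$. Consider
$$H_{\rm Ex}:\qquad u_i(a,k)\ \longmapsto\ \Big(1+\frac{|k|}{N-1}\Big)\,u_i(a,k).$$
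This transformation doubles some payoffs and leaves others unchanged, so it stays far from every PAT. Yet whenever the opponents randomize independently, the multiplier has standard deviation at most $1/(2\sqrt{N-1})$. As a result, every equilibrium of $H_{\rm Ex}(G)$ is a $1/(2\sqrt{N-1})$-equilibrium of $G$.

Our main task is to prove that no separable transformation beats this rate. We also improve the example in two ways. An arcsine-shaped multiplier attains the optimal constant. A second construction lets the multiplier be chosen freely on any set of well-separated profiles.

Proofs that are only sketched in the main text are given in full in the appendix.

## 2 Normal-Form Games

There are $N\ge2$ players, and player $i$ has pure strategies $S^i=\{1,\dots,m_i\}$ with $m_i\ge2$. A game $G$ specifies a payoff $u_i(a,k)$ for every player $i$, own strategy $a\in S^i$ and opponent profile $k\in S^{-i}$. **Games to be transformed have payoffs in $[0,1]$.** Transformed games may have any real payoffs.

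A *belief* $\mu$ of player $i$ is a mixed strategy profile of her opponents, that is, a product distribution on $S^{-i}$. The *regret* of a mixed strategy against $\mu$ is the best attainable expected payoff minus the expected payoff of that strategy. An *$\varepsilon$-best response* has regret at most $\varepsilon$. In an *$\varepsilon$-equilibrium*, every player plays an $\varepsilon$-best response. For $\varepsilon=0$, these are best responses and Nash equilibria.

Let $d(k,k')$ be the number of opponents whose strategies differ in $k$ and $k'$. Profiles at distance $1$ are *neighbors*. Every distribution on two neighbors is a belief.

We write
$$\sigma(\varepsilon):=\Phi^{-1}\Big(\frac{1+\varepsilon}{2}\Big).$$
Then $\sigma(\varepsilon)\ge\varepsilon$, and $\sigma(\varepsilon)\sim\varepsilon\sqrt{\pi/2}$ as $\varepsilon\to0$.

We use Hoeffding's (1963) inequality: a sum $X$ of $n$ independent $\{0,1\}$-valued variables satisfies $\Pr(|X-\mathbb EX|\ge t)\le2e^{-2t^2/n}$.

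## 3 Preliminaries on Game Transformations

### 3.1 Separable and Positive Affine Transformations

**Definition 1** (Tewolde and Conitzer 2024). A *separable transformation* $H$ is a collection of maps $h^i_{a,k}:[0,1]\to\mathbb R$. The game $H(G)$ has payoffs $h^i_{a,k}(u_i(a,k))$. The transformation is a *PAT* if $h^i_{a,k}(z)=A^iz+c^i(k)$ for some numbers $A^i>0$ and $c^i(k)$.

All transformations in this paper are separable. The maps need not be continuous or monotone. We omit the index $i$ when the player is fixed.

**Definition 2.** The *distance* $\operatorname{dist}(H)$ from the PATs is the infimum of all $\delta$ for which some PAT satisfies
$$|h^i_{a,k}(z)-A^iz-c^i(k)|\le\delta A^i\qquad\text{for all }i,a,k,z.$$
The *slope* of $H$ for player $i$ at $k$ is
$$\alpha^i(k):=\frac1{m_i}\sum_{a\in S^i}\big(h^i_{a,k}(1)-h^i_{a,k}(0)\big).$$
If all slopes are positive, the *spread* of $H$ is $K(H):=\max_{i,k,k'}\alpha^i(k')/\alpha^i(k)$.

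The distance is measured in the units of the original game. A PAT has distance $0$ and spread $1$.

### 3.2 Approximate Preservation

**Definition 3.** A transformation $H$ is

- *$\varepsilon$-preserving* if, for every $G$, player and belief, each best response in $H(G)$ is an $\varepsilon$-best response in $G$;
- *$\varepsilon$-sound* if, for every $G$, each Nash equilibrium of $H(G)$ is an $\varepsilon$-equilibrium of $G$;
- *non-imposing* if every mixed strategy profile is a Nash equilibrium of $H(G)$ for some $G$.

Every $\varepsilon$-preserving transformation is $\varepsilon$-sound. The next definition describes the class that will take the place of the PATs.

**Definition 4.** The *oscillation* of $\beta:S^{-i}\to(0,\infty)$ is
$$\operatorname{osc}(\beta):=\sup_{\text{beliefs }\mu}\frac{\mathbb E_\mu|\beta-\mathbb E_\mu\beta|}{\mathbb E_\mu\beta}.$$
We call $H$ an *$\eta$-local PAT* if for every player there are functions $\beta>0$ and $c$ with $\operatorname{osc}(\beta)\le\eta$ and
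$$|h_{a,k}(z)-\beta(k)z-c(k)|\le\eta\,\beta(k)\qquad\text{for all }a,k,z.$$
We call $H$ a *rescaling* if every player's maps have the form $h_{a,k}(z)=\beta(k)z$ with $\beta>0$.

## 4 Discussion of Restrictions

Soundness is what a solver needs. It relaxes one of the two inclusions in the statement that $G$ and $H(G)$ have the same equilibria.

Non-imposition is a weak form of the other inclusion. It holds whenever $H$ maps some game to a game in which all players are always indifferent. This covers every transformation that preserves equilibrium sets exactly, and every transformation with $h^i_{a,k}(0)=0$ for all $i,a,k$. All our extremal examples are rescalings, so they are non-imposing.

Without non-imposition, an $\varepsilon$-sound transformation need not be $\varepsilon$-preserving. Consider $2\times2$ games. Rescale the payoffs of player 1 arbitrarily. Round the payoffs of player 2 to $\{0,1\}$, and add $\frac12$ to those of his first strategy.

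Against a pure strategy, the new payoff advantage $\xi'$ of his first strategy lies in $\{-\frac12,\frac12,\frac32\}$. The old advantage lies between $\xi'/2-\frac34$ and $\xi'/2+\frac14$. So his regret in any equilibrium of $H(G)$ is at most $\frac34$. If he plays a pure strategy, player 1 has no regret. If he mixes, his indifference forces her to put probability at least $\frac14$ on each strategy. Hence $H$ is $\frac34$-sound with arbitrarily large spread, which Lemma 2 below excludes for $\frac34$-preserving transformations.

We do not know whether non-imposition can be dropped for small $\varepsilon$ at the cost of a constant factor. Corollary 3 treats the opposite inclusion and does not need it.

The independence of the opponents is essential to our examples. If correlated beliefs are admitted in Definition 3, the opponents act as a single player. The two-player case of our results then gives $\operatorname{dist}(H)=O(\varepsilon)$ for small $\varepsilon$.

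## 5 Transformations That Approximately Preserve Best Responses

The equivalence chain of Tewolde and Conitzer has an approximate version with absolute constants, provided PATs are replaced by local PATs.

**Theorem 1.** *There are absolute constants $\varepsilon_0,C_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, each of the following implies the next:*

1. *$H$ is $\varepsilon$-sound and non-imposing;*
2. *$H$ is $\varepsilon$-preserving;*
3. *$H$ is a $C_0\varepsilon$-local PAT, with $\beta$ equal to its slope $\alpha$.*

*The first implication holds for every $\varepsilon\ge0$. Conversely, every $\eta$-local PAT is $3\eta$-preserving, and hence $3\eta$-sound.*

The theorem has an algorithmic consequence.

**Corollary 1.** *Suppose we are given a rational normal-form game $G$, a rational $0<\varepsilon\le\varepsilon_0$, and a class $\mathcal C$ of games described by rational linear inequalities, possibly with auxiliary variables. In polynomial time, we can either find an $O(\varepsilon)$-preserving $H$ with $H(G)\in\mathcal C$, or correctly report that no $\varepsilon$-preserving $H$ has this property.*

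For example, $\mathcal C$ may be the class of zero-sum polymatrix games, which are solvable by linear programming (Cai et al. 2016). In the first case we then obtain an $O(\varepsilon)$-equilibrium of $G$.

We begin by reducing best responses to comparisons of two strategies.

**Lemma 1.** *$H$ is $\varepsilon$-preserving if and only if, for every player, belief $\mu$, strategies $a\ne b$ and functions $v,w:S^{-i}\to[0,1]$,*
$$\mathbb E_\mu v>\mathbb E_\mu w+\varepsilon\quad\Longrightarrow\quad\mathbb E_\mu\,h_{b,k}(v(k))>\mathbb E_\mu\,h_{a,k}(w(k)).\tag{1}$$

*Proof.* Give $b$ the payoffs $v$, give $a$ the payoffs $w$, and give all other strategies payoff $0$. Under the premise, only $b$ is a pure $\varepsilon$-best response in $G$. So if $H$ is $\varepsilon$-preserving, only $b$ is a best response in $H(G)$.

Conversely, (1) shows that no pure strategy with regret above $\varepsilon$ is a best response in $H(G)$. Mixed best responses are mixtures of pure ones. ∎

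For $\xi=v-w$ and $\lambda>0$ we have $\lambda\mathbb E_\mu[\beta\xi]\ge\mathbb E_\mu\xi-\mathbb E_\mu|1-\lambda\beta|$. Hence a rescaling is $\varepsilon$-preserving whenever
$$\text{for every player and belief $\mu$, some $\lambda>0$ satisfies }\ \mathbb E_\mu|1-\lambda\beta|\le\varepsilon.\tag{2}$$
In particular, $\operatorname{osc}(\beta)\le\varepsilon$ suffices.

The next lemma extracts linear inequalities from arbitrary maps, with no loss in $\varepsilon$. Put
$$g_{ba}(k):=h_{b,k}(1)-h_{a,k}(0).$$
The average of $g_{ba}(k)$ over ordered pairs $a\ne b$ is $\alpha(k)$.

**Lemma 2.** *Let $H$ be $\varepsilon$-preserving with $\varepsilon<1$. Then $g_{ba}>0$ for $a\ne b$, and $\alpha>0$. For every belief $\mu$ and set $E\subseteq S^{-i}$,*
$$\mu(E)>\frac{1+\varepsilon}2\quad\Longrightarrow\quad\mathbb E_\mu[\alpha\mathbf 1_E]>\mathbb E_\mu[\alpha\mathbf 1_{E^c}].\tag{3}$$
*In particular, $\alpha(k')\le\frac{1+\varepsilon}{1-\varepsilon}\alpha(k)$ for neighbors $k,k'$.*

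*Proof.* Applying (1) to $v=\mathbf 1_E$ and $w=\mathbf 1_{E^c}$ gives $\mathbb E_\mu[g_{ba}\mathbf 1_E]>\mathbb E_\mu[g_{ab}\mathbf 1_{E^c}]$. Point beliefs give positivity, and averaging over $a\ne b$ gives (3). For the last claim, take $\mu$ supported on $\{k,k'\}$ and $E=\{k\}$, and let $\mu(E)$ decrease to $(1+\varepsilon)/2$. ∎

**Lemma 3.** *If $H$ is $\varepsilon$-preserving and $0<\varepsilon\le\varepsilon_0$, then every player has a function $c$ with*
$$h_{a,k}(z)=c(k)+\alpha(k)\big(z+O(\varepsilon)\big)\qquad\text{for all }a,k,z.$$
*The implied constant is absolute.*

*Proof sketch.* Mix $k$ with a neighbor $k'$, at which the two compared strategies have payoffs $0$ and $1$. By varying the mixing weight in (1), we measure every payoff difference at $k$ against one fixed difference at $k'$. The full proof is in Appendix A.

*Proof of Theorem 1.* For $1\Rightarrow2$, we adapt an argument of Tewolde and Conitzer. Let $x^i$ be a best response to $x^{-i}$ in $H(G)$. Choose $G'$ such that $(x^i,x^{-i})$ is an equilibrium of $H(G')$. Now replace the payoffs of player $i$ in $G'$ by her payoffs in $G$. By separability, the profile is still an equilibrium of the transformed game. Soundness shows that $x^i$ has regret at most $\varepsilon$ in $G$.

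For $2\Rightarrow3$, Lemma 3 leaves only the oscillation to be bounded. Fix a belief, and set
$$\bar\alpha=\mathbb E\alpha,\qquad s=\operatorname{sign}(\bar\alpha-\alpha),\qquad\xi=\tfrac14(s-\mathbb Es)+2\varepsilon.$$
Then $|\xi|\le1$ and $\mathbb E\xi>\varepsilon$. Apply (1) to the positive and negative parts of $\xi$. By Lemma 3,
$$0<\mathbb E[\alpha\xi]+O(\varepsilon)\bar\alpha=-\tfrac14\mathbb E|\alpha-\bar\alpha|+O(\varepsilon)\bar\alpha.$$
Thus $\operatorname{osc}(\alpha)=O(\varepsilon)$.

Finally, let $H$ be an $\eta$-local PAT and $\xi=v-w$. Then
$$\mathbb E\big[h_{b,k}(v(k))-h_{a,k}(w(k))\big]\ge\mathbb E[\beta(\xi-2\eta)]\ge(\mathbb E\xi-3\eta)\,\mathbb E\beta.$$
By Lemma 1, $H$ is $3\eta$-preserving. ∎

The oscillation can be estimated from finitely many beliefs. A *box* is a set $Q=\prod_{j\ne i}Q_j$ with $Q_j\subseteq S^j$ and $|Q_j|\in\{1,2\}$. For $X\in Q$, let $\bar X$ be the opposite corner. Write $\mathbb E_Q$ for the expectation over uniform $X\in Q$.

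**Lemma 4.** *Every positive $\beta$ satisfies*
$$\operatorname{osc}(\beta)\le\max_Q\frac{\mathbb E_Q|\beta(X)-\beta(\bar X)|}{\mathbb E_Q\beta}\le2\operatorname{osc}(\beta).$$

*Proof.* The second bound is the triangle inequality. For the first, draw $X$ and $X'$ independently from a belief $\mu$. Then $\mathbb E_\mu|\beta-\mathbb E_\mu\beta|\le\mathbb E|\beta(X)-\beta(X')|$. Conditional on the box $\prod_j\{X_j,X'_j\}$, the profile $X$ is uniform and $X'=\bar X$. Now average over the box. ∎

*Proof of Corollary 1.* Put $\eta=C_0\varepsilon$, with $C_0$ rational. Take as unknowns a game $(u_i')_i\in\mathcal C$ and functions $\beta>0$ and $c$ for each player. Require, for all $a$, $k$ and $Q$,
$$|u_i'(a,k)-\beta(k)u_i(a,k)-c(k)|\le\eta\beta(k),\qquad\mathbb E_Q|\beta(X)-\beta(\bar X)|\le2\eta\,\mathbb E_Q\beta.$$
Player $i$ has at most $|S^{-i}|^2$ boxes, so a linear program of polynomial size decides feasibility.

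If a suitable $\varepsilon$-preserving $H$ exists, the system is feasible by Theorem 1 and Lemma 4. Given any solution, the maps $h_{a,k}(z)=u_i'(a,k)+\beta(k)(z-u_i(a,k))$ form a $2\eta$-local PAT that sends $G$ into $\mathcal C$. ∎

## 6 The Square-Root Law

Our main result determines how much the slopes can vary.

**Theorem 2.** *Fix $\varepsilon_1<1$ and let $0<\varepsilon\le\varepsilon_1$.*

*(a) There is a constant $C$, depending only on $\varepsilon_1$, such that every $\varepsilon$-preserving transformation satisfies*
$$|\ln\alpha^i(k')-\ln\alpha^i(k)|\le C\varepsilon\sqrt{d(k,k')}\qquad\text{for all }i,k,k'.$$

*(b) As $N\to\infty$, uniformly in $\varepsilon$ and in the numbers of strategies,*
$$\sup_{H\ \varepsilon\text{-preserving}}\ln K(H)=(\pi+o(1))\,\sigma(\varepsilon)\sqrt N.$$
*The lower bound is attained by rescalings. Hence the same formula holds for $\varepsilon$-sound non-imposing transformations.*

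We state two consequences.

**Corollary 2.** *For $N\ge2$ and $0<\varepsilon\le\varepsilon_0$, the supremum of $\operatorname{dist}(H)$ over $\varepsilon$-preserving $H$ is $\Theta(\min\{1,\varepsilon\sqrt N\})$. As $N\to\infty$, it equals*
$$\big(\tfrac12+o(1)\big)\tanh\Big(\varepsilon\sqrt{\pi^3N/8}\Big),$$
*uniformly in $\varepsilon$ and in the numbers of strategies. Both statements also hold for $\varepsilon$-sound non-imposing transformations.*

**Corollary 3.** *Let $0<\varepsilon\le1$. Suppose that all maps of $H$ take values in $[0,1]$ and that, for every $G$, each Nash equilibrium of $G$ is an $\varepsilon$-equilibrium of $H(G)$. Then the maps of $H$ are uniformly within $O(\min\{1,\varepsilon\sqrt N\})$ of those of a PAT. This order is optimal, even if $H$ is also $\varepsilon$-sound.*

### 6.1 The Upper Bound

Let $H$ be $\varepsilon$-preserving with $0<\varepsilon\le\varepsilon_1$. Fix a player and profiles $k,k'$ at distance $D$. Let $f(l)$ be the average of $\alpha$ over the profiles obtained from $k$ by switching exactly $l$ of the $D$ differing opponents to their strategies in $k'$. Thus $f(0)=\alpha(k)$ and $f(D)=\alpha(k')$.

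We will let $n$ opponents randomize while the others switch one by one. For integers $0\le j<n\le D$, define $0<p<q<1$ and $\zeta>1$ by
$$\Pr(\operatorname{Bin}(n,p)\le j)=\frac{1+\varepsilon}2,\qquad\Pr(\operatorname{Bin}(n,q)\le j)=\frac12,\qquad\zeta=\frac{q(1-p)}{p(1-q)}.$$
With $X\sim\operatorname{Bin}(n,q)$, put
$$\Psi(l):=\min\{\Pr(X<l),\Pr(X\ge l)\},\qquad F(l):=f(l)\,\zeta^{-l}.$$
The weights $\Psi$ are chosen so that the inequalities (3) telescope exactly.

**Lemma 5.** *The function $J(r):=\sum_{l=1}^n\Psi(l)F(r+l)$ is nonincreasing on $\{0,\dots,D-n\}$.*

*Proof.* Write $b_p$ and $b_q$ for the two binomial mass functions, and let $1\le r\le D-n$. Among the $D$ differing opponents, choose $r$ who switch surely and $n$ others who switch independently with probability $p'<p$. All remaining opponents follow $k$.

This is a belief. Under it, the event that at most $j$ of the $n$ switch has probability above $(1+\varepsilon)/2$. Apply (3), average over the choice of the two groups, and let $p'\uparrow p$. Given that $l$ of the $n$ switch, the set of all switching opponents is a uniform subset of size $r+l$. Therefore
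$$\sum_{l\le j}b_p(l)f(r+l)-\sum_{l>j}b_p(l)f(r+l)\ge0.\tag{4}$$

Since $\Pr(X\le j)=\frac12$, the difference $\Psi(l+1)-\Psi(l)$ equals $b_q(l)$ for $l\le j$ and $-b_q(l)$ for $l>j$. Moreover, $\Psi(0)=\Psi(n+1)=0$ and $b_q(l)\zeta^{-l}=\big(\frac{1-q}{1-p}\big)^nb_p(l)$. Hence
$$J(r-1)-J(r)=\sum_{l=0}^n\big(\Psi(l+1)-\Psi(l)\big)F(r+l)$$
is a positive multiple of the left side of (4). ∎

So a weighted average of $f$ grows by a factor of at most $\zeta$ per step. To pass from averages to single values, we use a bound on the slopes that is already known. Its exponent then improves with each application.

**Lemma 6.** *Fix $\gamma\in(0,\frac12)$ and suppose $\gamma\le j/n\le1-\gamma$.*

*(a) We have $\ln\zeta\le C\varepsilon/\sqrt n$ with $C=C(\varepsilon_1,\gamma)$. As $n\to\infty$, uniformly in $j$ and $\varepsilon$,*
$$\ln\zeta=(1+o(1))\,\sigma(\varepsilon)\sqrt{\frac n{j(n-j)}}.$$

*(b) Let $\omega\in[\frac12,1]$. Suppose that the values of $\ln\alpha$ at any two profiles at distance $t$ differ by at most $L\varepsilon t^\omega$. Then, for $j\le l\le l'\le D-n+j$,*
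$$\ln f(l')-\ln f(l)\le(l'-l)\ln\zeta+C\varepsilon\,n^{\omega/(2-\omega)},\qquad C=C(\varepsilon_1,\gamma,L).$$

*Proof sketch.* The numbers $p$ and $q$ are quantiles of a beta distribution, which is asymptotically normal. For (b), the weights $\Psi$ have Gaussian tails of width $\sqrt n$ around $j$. This bounds the cost of replacing the weighted average of $F(r+\cdot)$ by $F(r+j)$. The full proof is in Appendix B.

### 6.2 The Constructions

The extremal rescaling uses the arcsine transformation, which makes the variance of a binomial variable asymptotically independent of its mean.

**Proposition 1.** *Fix $\gamma\in(0,\frac12)$ and $\varepsilon_1<1$. Put $D=N-1$, let $[x]_\gamma$ be the point of $[\gamma,1-\gamma]$ nearest to $x$, and define*
$$\tau(y)=2\sqrt D\,\arcsin\sqrt{[y/D]_\gamma},\qquad\beta(k)=\exp\big((1-\gamma)\,\sigma(\varepsilon)\,\tau(|k|)\big).$$
*If $N\ge N_0(\gamma,\varepsilon_1)$, then rescaling by $\beta$ is $\varepsilon$-preserving for every $0<\varepsilon\le\varepsilon_1$.*

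*Proof sketch.* Under any belief, $\tau(|k|)$ is asymptotically a monotone $1$-Lipschitz function of a standard normal variable. In the limit, multiplying payoffs by $e^{\rho\tau}$ causes regret at most $2\Phi(\rho)-1$. The full proof is in Appendix B.

The second construction works for every $N$. It shows that Theorem 2(a) is tight at every distance, and at many places at once.

**Proposition 2.** *Let $0<\varepsilon\le1$, and let the profiles in $\mathcal Z\subseteq S^{-i}$ have pairwise distance at least an integer $D\ge1$. Every function $\mathcal Z\to[1,e^{\varepsilon\sqrt D/40}]$ extends to a function $\beta:S^{-i}\to[1,e^{\varepsilon\sqrt D/40}]$ with $\operatorname{osc}(\beta)\le\varepsilon$.*

*Proof sketch.* Around each point of $\mathcal Z$, let $\ln\beta$ decay to zero with the square root of the distance. By Lemma 4 it suffices to check boxes. A small box meets at most one of these bumps, and a large box has little mass in them. The full proof is in Appendix B.

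For example, take $D=\lceil(40/\varepsilon)^2\rceil$ and $m=\max_jm_j$. A greedy choice gives a set $\mathcal Z$ containing at least an $(Nm)^{-D}$ fraction of the opponent profiles. An $\varepsilon$-preserving rescaling can choose a slope in $[1,2]$ independently at each of them. A PAT has one slope per player.

### 6.3 Proofs of the Main Results

*Proof of Theorem 2.* **Part (a).** It suffices to bound $\ln f(D)-\ln f(0)$, since $k$ and $k'$ can be exchanged. Lemma 2 gives the bound $C\varepsilon D$. This settles $D<4$ and supplies the hypothesis of Lemma 6(b) for $\omega=1$. In this part we always take $j=\lfloor n/2\rfloor$ and $\gamma=\frac13$.

First let $n=\lceil D^{2/3}\rceil$. Apply Lemma 6 between the levels $j$ and $D-n+j$, and Lemma 2 on the remaining $n$ steps. The total is at most
$$C\varepsilon\big(D/\sqrt n+n\big)=O(\varepsilon D^{2/3}).$$
This holds for all pairs of profiles, so we may now use $\omega=\frac23$. Lemma 6 then gives
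$$\ln f(l')-\ln f(l)\le C\varepsilon\sqrt n\qquad\text{whenever }2\le n\le l\le l'\le D-n\text{ and }l'-l\le2n.$$

Let $2^T\le D/2<2^{T+1}$. Apply this bound to consecutive members of the sequence
$$2,\ 4,\ \dots,\ 2^T,\ D-2^T,\ \dots,\ D-4,\ D-2,$$
each time with $n=\min\{l,D-l'\}$. The bounds form two geometric series with total $O(\varepsilon\sqrt D)$. The two steps at each end add $O(\varepsilon)$. This proves (a).

**Part (b), upper bound.** By (a), we may now use $\omega=\frac12$. Fix an integer $M\ge4$, let $D\to\infty$, and put $l_s=\lfloor sD/M\rfloor$. For $1\le s\le M-2$, apply Lemma 6 between $l_s$ and $l_{s+1}$ with
$$j=l_s,\qquad n=D-(l_{s+1}-l_s),\qquad\gamma=1/M.$$
This is allowed for large $D$ because $j/n\to s/(M-1)$. Since $j(n-j)/n\sim D\,\frac{s(M-1-s)}{M(M-1)}$, we obtain
$$\ln f(l_{s+1})-\ln f(l_s)\le(1+o(1))\frac{\sigma(\varepsilon)\sqrt D}{\sqrt{s(M-1-s)}}+O_M(\varepsilon D^{1/3}).$$
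By convexity,
$$\sum_{s=1}^{M-2}\frac1{\sqrt{s(M-1-s)}}\le\int_0^{M-1}\frac{dx}{\sqrt{x(M-1-x)}}=\pi.$$

By (a), the first and last segments contribute at most $C\varepsilon\sqrt{D/M+1}$, with $C$ independent of $M$. Here we use that a bound on $\ln\alpha$ passes to $\ln f$, as shown at the start of the proof of Lemma 6(b). Recall that $\varepsilon\le\sigma(\varepsilon)$. Letting first $D$ and then $M$ tend to infinity gives
$$\ln f(D)-\ln f(0)\le(\pi+o(1))\,\sigma(\varepsilon)\sqrt D,$$
uniformly in $\varepsilon$. Use this for $\sqrt N\le D\le N-1$, and use (a) for smaller $D$.

**Part (b), lower bound.** The rescaling in Proposition 1 has
$$\ln K=(1-\gamma)\big(\pi-4\arcsin\sqrt\gamma\big)\,\sigma(\varepsilon)\sqrt{N-1},$$
and $\gamma$ can be taken arbitrarily small. The statement about sound non-imposing transformations follows from the first implication of Theorem 1. ∎

*Proof of Corollary 2.* Let $H$ be $\varepsilon$-preserving with spread $K$. We claim that
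$$\tfrac12\tanh\tfrac{\ln K}2\ \le\ \operatorname{dist}(H)\ \le\ \min\Big\{\tfrac12,\ \tfrac12\tanh\tfrac{\ln K}2+O(\varepsilon)\Big\}.\tag{5}$$
Note that $\tanh\frac{\ln K}2=\frac{K-1}{K+1}$. A PAT that approximates $H$ within $\delta$ satisfies $|\alpha(k)-A|\le2\delta A$ for all $k$. This gives the lower bound.

For the upper bound, take $c$ from Lemma 3. The PAT with scale $A=(\max\alpha+\min\alpha)/2$ and shifts $c(k)+(\alpha(k)-A)/2$ has error
$$(\alpha(k)-A)\big(z-\tfrac12\big)+O(\varepsilon)A.$$
This gives the second term of the minimum. The maps are bounded by Lemma 3, so the PATs $Az-A/2$ with $A\to\infty$ give the first term.

The order of magnitude follows from (5), Theorem 2(a), and Proposition 2 applied to two profiles at distance $N-1$.

For the asymptotic formula, combine (5) with Theorem 2(b). Along sequences with $\varepsilon\to0$, we have $\sigma(\varepsilon)\sim\varepsilon\sqrt{\pi/2}$, and the error $O(\varepsilon)$ is $o(\min\{1,\varepsilon\sqrt N\})$. Along sequences with $\varepsilon$ bounded away from $0$, both the supremum and the formula tend to $\frac12$. ∎

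*Proof of Corollary 3.* Suppose $\mathbb E_\mu v\ge\mathbb E_\mu w$. Give player $i$ the payoffs from the proof of Lemma 1, and give all other players payoff $0$. Then $(b,\mu)$ is an equilibrium of $G$, so
$$\mathbb E_\mu h_{b,k}(v(k))\ge\mathbb E_\mu h_{a,k}(w(k))-\varepsilon.$$
By Lemma 1, the maps $h'_{a,k}(z):=h_{a,k}(z)+z$ therefore form an $\varepsilon$-preserving transformation. Its slopes lie in $[1-\varepsilon,2]$.

The claimed upper bound is trivial unless $\varepsilon\sqrt N$ is below a small constant. In that case, Corollary 2 gives a positive $\delta=O(\varepsilon\sqrt N)$ with $\delta\le\frac14$ and $|h'_{a,k}(z)-Az-c(k)|\le\delta A$. Comparing slopes shows that $1-\varepsilon-8\delta\le A\le4$. Hence $h_{a,k}$ is within $\varepsilon+13\delta$ of the map $(A-1+\varepsilon+9\delta)z+c(k)$, and these maps form a PAT.

For optimality, put $K=e^{\varepsilon\sqrt{N-1}/40}$. Proposition 2, followed by division by $K$, gives a rescaling with $\min\beta=1/K$, $\max\beta=1$ and $\operatorname{osc}(\beta)\le\varepsilon$. It is $\varepsilon$-sound by (2). It also satisfies the hypothesis of the corollary, because $|\xi|\le1$ and $\mathbb E\xi\le0$ imply
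$$\mathbb E[\beta\xi]\le\mathbb E|\beta-\mathbb E\beta|\le\varepsilon.$$
Its uniform distance from every PAT is at least $(1-1/K)/4=\Omega(\min\{1,\varepsilon\sqrt N\})$. ∎

## 7 Further Related Literature

The closest work is that of Tewolde and Conitzer (2024). We take from them the model, the passage from equilibria to best responses, and the idea of testing a transformation on two neighboring profiles. Letting $\varepsilon\to0$ in Theorems 1 and 2 recovers their characterization on $[0,1]$, and hence on every bounded payoff interval. To our knowledge, no quantitative version of it was known. Morris and Ui (2004) study exact best-response equivalence of two given games.

Asking whether approximate solutions of a functional equation are close to exact ones goes back to Ulam and Hyers (Hyers 1941). In game theory, Brandl and Brandt (2023) prove a result of this kind for an axiomatic characterization of Nash equilibrium. Their objects are solution concepts, whereas ours are payoff transformations.

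Candogan, Ozdaglar and Parrilo (2013) use convex optimization to approximate a game by a potential game with nearby payoff differences. Corollary 1 follows the same general plan, but permits large changes in those differences.

Several ingredients of our constructions are classical. A state-dependent utility scale can be absorbed into a belief (Schervish, Seidenfeld and Kadane 1990). Concentration under independent play underlies the theory of large and Lipschitz games (Kalai 2004; Azrieli and Shmaya 2013), and it is all that the example $H_{\rm Ex}$ needs. The arcsine transformation is a standard statistical tool (see Anscombe 1948). Definition 4 is a multiplicative analogue of bounded mean oscillation (John and Nirenberg 1961), with product distributions in place of Euclidean cubes.

## 8 Conclusion

We determined the stability of the PAT characterization for separable transformations. An $\varepsilon$-preserving transformation is forced to be close to a PAT exactly when $\varepsilon\sqrt N$ is small. Beyond that range, its slopes can differ by a factor exponential in $\varepsilon\sqrt N$. For $\varepsilon$ bounded away from $1$, the arcsine rescaling attains the optimal constant in the exponent. For small $\varepsilon$, the larger class of transformations still has a simple description and can be searched by linear programming, up to a constant factor in the error.

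## References

- F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika* 35, 1948.
- Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research* 38, 2013.
- F. Brandl and F. Brandt. A robust characterization of Nash equilibrium. arXiv:2307.03079, 2023.
- Y. Cai, O. Candogan, C. Daskalakis and C. Papadimitriou. Zero-sum polymatrix games: A generalization of minmax. *Mathematics of Operations Research* 41, 2016.
- O. Candogan, A. Ozdaglar and P. A. Parrilo. Near-potential games: Geometry and dynamics. *ACM Transactions on Economics and Computation* 1, 2013.
- J. L. Heyman and A. Gupta. Rank reduction in bimatrix games. *International Game Theory Review* 25, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
- D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* 27, 1941.
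- F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics* 14, 1961.
- E. Kalai. Large robust games. *Econometrica* 72, 2004.
- S. Morris and T. Ui. Best response equivalence. *Games and Economic Behavior* 49, 2004.
- H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory* 7, 1978.
- M. J. Schervish, T. Seidenfeld and J. B. Kadane. State-dependent utilities. *Journal of the American Statistical Association* 85, 1990.
- E. Tewolde and V. Conitzer. Game transformations that preserve Nash equilibria or best-response sets. *IJCAI*, 2024. arXiv:2111.00076.

## Appendix A: Proofs for Section 5

*Proof of Lemma 3.* Fix $k$, a neighbor $k'$, and strategies $a\ne b$. For $z,w\in[0,1]$, put
$$x=z-w,\qquad y=h_{b,k}(z)-h_{a,k}(w).$$
Give $b$ and $a$ the payoffs $z$ and $w$ at $k$, and the payoffs $0$ and $1$ at $k'$. Mix $k$ and $k'$ in the ratio $1:t$ with $t>0$. The advantage of $b$ over $a$ is $(x-t)/(1+t)$ before the transformation, and $(y-t\,g_{ab}(k'))/(1+t)$ after it.

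By (1), the latter is positive if $t<\frac{x-\varepsilon}{1+\varepsilon}$ and negative if $t>\frac{x+\varepsilon}{1-\varepsilon}$. Hence
$$y\ge\frac{x-\varepsilon}{1+\varepsilon}\,g_{ab}(k')\quad\text{if }x>\varepsilon,\qquad\qquad y\le\frac{x+\varepsilon}{1-\varepsilon}\,g_{ab}(k')\quad\text{if }x\ge-\varepsilon.\tag{6}$$

Taking $(z,w)=(1,0)$ gives $g_{ba}(k)=(1+O(\varepsilon))\,g_{ab}(k')$. Taking $(1,1)$ and $(0,0)$ then gives
$$g_{ba}(k)-g_{ab}(k)=[h_{b,k}(1)-h_{a,k}(1)]+[h_{b,k}(0)-h_{a,k}(0)]\le O(\varepsilon)\,g_{ba}(k).$$
Both statements also hold with $a$ and $b$ exchanged. So, if $\varepsilon_0$ is small enough, the four numbers $g_{ab}(k)$, $g_{ba}(k)$, $g_{ab}(k')$ and $g_{ba}(k')$ agree up to factors $1+O(\varepsilon)$.

It follows that $y\le(x+O(\varepsilon))\,g_{ba}(k)$ for all $x$. For $x\ge-\varepsilon$, this is the second inequality in (6). For $x<-\varepsilon$, it is the first inequality with $(a,w)$ and $(b,z)$ exchanged. The matching lower bound follows by the same exchange. Thus
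$$h_{b,k}(z)-h_{a,k}(w)=\big(z-w+O(\varepsilon)\big)\,g_{ba}(k).\tag{7}$$

Subtracting instances of (7) shows that $h_{b,k}(1)-h_{b,k}(0)$ and $h_{a,k}(1)-h_{a,k}(0)$ both equal $(1+O(\varepsilon))\,g_{ba}(k)$. So any two of the $m_i$ terms whose average is $\alpha(k)$ agree up to a factor $1+O(\varepsilon)$. We may therefore replace $g_{ba}(k)$ by $\alpha(k)$ in (7).

Set $c(k)=h_{1,k}(0)$. For strategies other than $1$, the claim is now an instance of (7). For strategy $1$, compare both $h_{1,k}(z)$ and $h_{1,k}(0)$ with $h_{2,k}(0)$. ∎

## Appendix B: Proofs for Section 6

*Proof of Lemma 6.* **(a)** Let $B$ be the $(j+1)$-st smallest of $n$ independent uniform variables on $[0,1]$. Then $\Pr(\operatorname{Bin}(n,x)\le j)=\Pr(B>x)$. Hence $\ln\zeta$ is the difference between the quantiles of
$$U=\ln\frac B{1-B}$$
at the levels $\frac12$ and $\frac{1-\varepsilon}2$.

The density of $U$ is
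$$\frac{n!}{j!\,(n-j-1)!}\cdot\frac{e^{(j+1)y}}{(1+e^y)^{n+1}},$$
with mode $y_0=\ln\frac{j+1}{n-j}$. By Stirling's formula and a Taylor expansion at $y_0$, the density of $\sqrt{j(n-j)/n}\,(U-y_0)$ converges to the standard normal density. The convergence is uniform on compact sets and for $j/n\in[\gamma,1-\gamma]$.

The derivative of a quantile function is the reciprocal of the density at the quantile. It therefore converges to $(\Phi^{-1})'$ uniformly on $[\frac{1-\varepsilon_1}2,\frac12]$. Integrating over $[\frac{1-\varepsilon}2,\frac12]$ gives the asymptotic formula, with a relative error that is uniform in $\varepsilon$.

Since $\sigma(\varepsilon)\le C\varepsilon$ for $\varepsilon\le\varepsilon_1$, the bound $C\varepsilon/\sqrt n$ follows for large $n$. For the finitely many remaining pairs $(n,j)$, it holds because the density of $U$ is positive and continuous.

**(b)** A bound on $\ln\alpha$ passes to $\ln f$. Indeed, switch the $D$ opponents in uniformly random order. The profiles after $l$ and $l'$ switches have distance $|l-l'|$, and their expected slopes are $f(l)$ and $f(l')$. Hence
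$$|\ln f(l')-\ln f(l)|\le L\varepsilon|l'-l|^\omega\qquad\text{for all }0\le l,l'\le D.\tag{8}$$

Let $Y$ take the value $l\in\{1,\dots,n\}$ with probability proportional to $\Psi(l)$. We first show that
$$\mathbb E\exp\frac{(Y-j)^2}{2n}\le C.\tag{9}$$
The number $j$ is a median of $X$, so $|nq-j|\le\sqrt{\operatorname{Var}X}\le\sqrt n/2$. Hoeffding's inequality gives
$$\Psi(l)\le\Pr(|X-j|\ge|l-j|)\le2e^{1/2}e^{-(l-j)^2/n}.$$
Thus $\sum_l\Psi(l)e^{(l-j)^2/(2n)}=O(\sqrt n)$.

On the other hand, $\sum_l\Psi(l)=\mathbb E|X-j|\ge c\sqrt n$ with $c=c(\gamma)>0$. For large $n$, this holds because $q$ is bounded away from $0$ and $1$, so every atom of $X$ has mass $O(1/\sqrt n)$. For bounded $n$, it follows from $\mathbb E|X-j|\ge\frac12$. This proves (9).

Now let $0\le r\le D-n$. Since $|Y-j|$ is an integer between $0$ and $n$, we have $|Y-j|/\sqrt n\le|Y-j|^\omega$. So (8) and part (a) give
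$$|\ln F(r+Y)-\ln F(r+j)|\le\varepsilon V,\qquad V:=C|Y-j|^\omega.$$
By Young's inequality, $V\le(Y-j)^2/(2n)+C'n^{\omega/(2-\omega)}$. Jensen's inequality and (9) then yield
$$\big|\ln\mathbb EF(r+Y)-\ln F(r+j)\big|\le\ln\mathbb Ee^{\varepsilon V}\le\varepsilon\ln\mathbb Ee^V\le C''\varepsilon\,n^{\omega/(2-\omega)}.$$

By Lemma 5, $\mathbb EF(r+Y)$ is nonincreasing in $r$. Comparing $r=l-j$ with $r=l'-j$ gives $\ln F(l')-\ln F(l)\le2C''\varepsilon n^{\omega/(2-\omega)}$, which is the claim. ∎

*Proof of Proposition 1.* Suppose that (2) fails along a sequence with $D\to\infty$, errors $\varepsilon\in(0,\varepsilon_1]$ and beliefs $\mu$. Under $\mu$, the count $X=|k|$ is a sum of $D$ independent $\{0,1\}$-valued variables. Put
$$v=\operatorname{Var}X,\qquad W=\tau(X)-\tau(\mathbb EX),\qquad\rho=(1-\gamma)\sigma(\varepsilon).$$
Then $\beta$ is a constant multiple of $e^{\rho W}$. Passing to a subsequence, assume that
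$$\varepsilon\to\varepsilon_*,\qquad\mathbb EX/D\to p_*,\qquad v/D\to v_*.$$
By concavity, $v_*\le p_*(1-p_*)$.

For $x=y/D\in(\gamma,1-\gamma)$ we have $\tau'(y)=1/\sqrt{Dx(1-x)}$, and $\tau$ is constant on each side of this range. So $\tau$ is $O_\gamma(D^{-1/2})$-Lipschitz. By Hoeffding's inequality, $W$ has Gaussian tails uniformly along the sequence. This justifies the limits of expectations below.

*The limit law.* We claim that, along a subsequence, $W$ converges in distribution to $\psi(Z)$. Here $Z$ is standard normal, and $\psi$ is nondecreasing and $1$-Lipschitz with $\psi(0)=0$.

If $v_*=0$, Chebyshev's inequality gives this with $\psi=0$. If $v_*>0$, then $0<p_*<1$, and $(X-\mathbb EX)/\sqrt v$ converges in distribution to $Z$ by the central limit theorem. The functions
$$y\mapsto\tau(\mathbb EX+y\sqrt v)-\tau(\mathbb EX)$$
are nondecreasing and vanish at $0$. On each bounded interval, their Lipschitz constants are at most $\sqrt{v_*/(p_*(1-p_*))}+o(1)\le1+o(1)$. The Arzelà–Ascoli theorem proves the claim.

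*Case $\varepsilon_*=0$.* Here $\rho\to0$, and
$$\frac{\mathbb E|1-e^{\rho W}|}{\rho}\ \to\ \mathbb E|\psi(Z)|\le\sqrt{2/\pi}.$$
Since $\rho\sim(1-\gamma)\varepsilon\sqrt{\pi/2}$, condition (2) holds eventually. This is a contradiction.

*Case $\varepsilon_*>0$.* Let $\rho_*=(1-\gamma)\sigma(\varepsilon_*)$. Let $t$ be the median of the distribution with density proportional to $e^{\rho_*\psi(y)-y^2/2}$. Its likelihood ratio to the normal law with mean $\rho_*$ and variance $1$ is proportional to $e^{\rho_*(\psi(y)-y)}$. This ratio is nonincreasing, so $t\le\rho_*$.

Put $\lambda=e^{-\rho_*\psi(t)}$. The monotonicity of $\psi$ and the choice of $t$ give
$$\mathbb E\big|1-\lambda e^{\rho_*\psi(Z)}\big|=\mathbb E\Big[\big(1-\lambda e^{\rho_*\psi(Z)}\big)\operatorname{sign}(t-Z)\Big]=2\Phi(t)-1\le2\Phi(\rho_*)-1<\varepsilon_*.$$
So (2) again holds eventually, a contradiction. ∎

*Proof of Proposition 2.* Let $\beta_0$ be the given function. If $D\le8$, extend it by the value $1$. Then $\operatorname{osc}(\beta)\le e^{\varepsilon\sqrt8/40}-1\le\varepsilon$.

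Now let $D\ge9$, $R=\lfloor D/9\rfloor$ and $\theta=\varepsilon/9$. Since $R\ge D/18$, we have $\theta\sqrt R\ge\varepsilon\sqrt D/40$. So $\theta_x:=\ln\beta_0(x)/\sqrt R$ lies in $[0,\theta]$ for every $x\in\mathcal Z$. The balls $\{k:d(k,x)<R\}$ are disjoint. Define
$$\beta(k)=\exp\Big(\theta_x\big(\sqrt R-\sqrt{d(k,x)}\big)\Big)$$
in the ball around $x$, and $\beta(k)=1$ outside all balls. This extends $\beta_0$ and has the required range.

We claim that for every box $Q$ there is a number $b_Q>0$ with
$$\mathbb E_Q|\beta-b_Q|\le3\theta\,b_Q.\tag{10}$$
Given (10), we have $\mathbb E_Q|\beta(X)-\beta(\bar X)|\le6\theta b_Q$ and $\mathbb E_Q\beta\ge\frac23b_Q$. Lemma 4 then gives $\operatorname{osc}(\beta)\le9\theta=\varepsilon$.

To prove (10), let $X$ be uniform on $Q$. For $x\in\mathcal Z$, write
$$d(X,x)=r_x+B_x,\qquad B_x\sim\operatorname{Bin}(n_x,\tfrac12).$$
Here $r_x$ counts the opponents $j$ with $x_j\notin Q_j$, and $n_x$ counts those with $x_j\in Q_j$ and $|Q_j|=2$.

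*Case 1: $Q$ meets at most one ball.* If it meets none, $\beta$ is constant on $Q$. Otherwise let $x$ be the center of that ball. If $n_x=0$, then $\beta$ is again constant on $Q$. If $n_x>0$, put
$$b_Q=\exp\Big(\theta_x\max\big\{0,\sqrt R-\sqrt{r_x+n_x/2}\big\}\Big),\qquad W=\frac{2B_x-n_x}{\sqrt{n_x}}.$$
Then
$$|\ln\beta(X)-\ln b_Q|\le\theta\,\frac{|B_x-n_x/2|}{\sqrt{n_x/2}}\le\theta|W|.$$
Moreover, $\mathbb Ee^{|W|}\le2\cosh(n_x^{-1/2})^{n_x}\le2e^{1/2}$. By convexity,
$$\mathbb E_Q|\beta/b_Q-1|\le\mathbb E\big(e^{\theta|W|}-1\big)\le\theta\big(\mathbb Ee^{|W|}-1\big)\le3\theta.$$

*Case 2: $Q$ meets at least two balls.* Then $Q$ contains two profiles at distance greater than $D-2R\ge7R$. So more than $7R$ of its factors have two elements. Every $x$ whose ball meets $Q$ has $r_x<R$, and hence $n_x>6R$.

It follows that $\binom{n_x}{l+1}\ge2\binom{n_x}l$ for $0\le l<2R$. Shifting the value of $B_x$ by $R$ gives
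$$\Pr(d(X,x)<2R)\ge2^R\Pr(d(X,x)<R).$$
The events on the left are disjoint for distinct $x$. So $X$ lies in some ball with probability at most $2^{-R}$. Taking $b_Q=1$, we conclude that
$$\mathbb E_Q|\beta-1|\le2^{-R}\big(e^{\theta\sqrt R}-1\big)\le\theta\,2^{-R}e^{\sqrt R}\le3\theta.\qquad∎$$
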